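# Hiding Modes Helps: Explicit Degree Bounds for Tensors of Bounded Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank tensors describe data in which many observed variables are explained by one hidden variable with few states. Draisma and Kuttler proved that tensors of border rank at most $k$ are defined by equations whose degree is bounded independently of the number of modes. Their proof rests on Noetherianity and gives no value for the bound. We show that a tensor has border rank at most $k$ as soon as all of its contractions to $2k^2+k-1$ modes do, whereas $2k-1$ modes are not enough. This yields set-theoretic equations of degree $k^{O(k^4)}$. The contraction bound also holds for exact rank over every infinite field. The proof is loosely analogous to masking in sparse coding: we hide a mode, decompose what remains, and predict the hidden mode from modes that were not needed to determine the code. The same method gives bounded-degree equations for the equivariant tree models of every finite group, extending a theorem of Draisma and Eggermont for Abelian groups.

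## 1 Introduction

Writing a tensor as a short sum of rank-one terms is a basic task in statistics, signal processing and complexity theory. For example, if $n$ discrete variables are independent given a hidden variable with $k$ states, then their joint distribution is an $n$-mode tensor of rank at most $k$. Limits of rank-$k$ tensors are said to have *border rank* at most $k$. They form an algebraic variety, and its equations are the constraints that the model places on the data.

For matrices, these equations are the minors of size $k+1$. For tensors they are known only in a few cases. Nevertheless, Draisma & Kuttler (2014) proved two finiteness theorems. For each $k$ there is a number $d(k)$ such that border rank at most $k$ is defined by equations of degree at most $d(k)$, whatever the number and sizes of the modes. There is also a number $p_0(k)$ such that a tensor has border rank at most $k$ whenever all of its contractions to $p_0(k)$ modes do. Draisma & Eggermont (2015) extended the degree bound to phylogenetic models with an Abelian symmetry group.

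These proofs pass to a limit with infinitely many modes and appeal to Noetherianity up to symmetry, so they provide no values for $d(k)$ or $p_0(k)$. To our knowledge, no explicit bound on either has been given for general $k$, and the case of non-Abelian groups has remained open even qualitatively. This leaves two questions:

> *How many modes must be left visible in order to certify that a tensor has low border rank? And do boundedly many modes suffice under an arbitrary finite symmetry group?*

### 1.1 Main Contributions and Outline

We give polynomial bounds for the first question and a positive answer to the second. Section 2 sets up the problem. In Section 3, Theorem 3.1 records that $k$ components can fit every contraction to $2k-1$ modes even though the whole tensor needs more. Our main result, Theorem 3.2, shows that this stops at quadratically many modes:
$$2k\le p_0(k)\le 2k^2+k-1 .$$
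Corollary 3.4 turns this into $d(k)\le k^{O(k^4)}$. Theorem 3.6 and Corollary 3.7 treat arbitrary finite groups and arbitrary trees.

We describe the argument by analogy with the work of Chidambaram et al. (2023) on sparse coding. They observe that an over-realized model, one with more components than necessary, can fit the coordinates it was decoded on for the wrong reasons. Their remedy is to compute the code on one set of coordinates and to evaluate it on a disjoint set.

We face a similar difficulty. After we hide one mode, the remaining tensor may have many decompositions of length $k$, because $k$ may exceed the rank of every flattening. Their weights may also diverge, with cancellations that fail once another mode is attached. We show that this behavior is confined to a *core* of at most $k-1$ modes, which determines the code. If the hidden mode is predicted only from modes outside the core, then the decomposition extends to the whole tensor.

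### 1.2 Related Work

**Equations for Border Rank.** For any number of modes, border rank two is defined by cubics (Landsberg & Manivel, 2004), which also generate the ideal (Raicu, 2012). Border rank three is defined by quartics (Qi, 2013). Beyond this, equations are known for particular formats (Friedland & Gross, 2012; Oeding & Sam, 2016). Sam (2017) proved a non-explicit, ideal-theoretic degree bound for symmetric tensors. Our statements are set-theoretic, like those of Draisma & Kuttler (2014), and our proofs do not use their finiteness theorems.

**Tree Models.** Allman & Rhodes (2008) and Draisma & Kuttler (2009) reduce the equations of a tree model to those of stars. Draisma & Eggermont (2015) bound the degree, non-explicitly, for Abelian groups. Michałek (2013) gives constructive bounds for group-based models, which are toric.

**Predicting Hidden Coordinates.** Algorithms for mixtures of product distributions often determine the parameters on a few variables and solve linear systems for the others (Feldman et al., 2008; Chen & Moitra, 2019; Gordon et al., 2024). That step relies on a moment matrix of full rank, which we cannot assume. Over a field, our core lemma (Lemma A.6) is essentially the theorem of Gordon & Schulman (2022) on Hadamard extensions. We prove it over a valuation ring, which is what border rank requires. From Chidambaram et al. (2023) we take the masking viewpoint, but none of their theorems.

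## 2 Preliminaries and Setup

**Notation.** Throughout, $K$ is an infinite field, $k\ge1$, and $V_1,\dots,V_n$ are finite-dimensional $K$-vector spaces. For $S\subseteq[n]$ we write $V_S^*=\bigotimes_{j\in S}V_j^*$, with $V_\emptyset^*=K$. Given covectors $\alpha_j\in V_j^*$, we write $\alpha_S=\bigotimes_{j\in S}\alpha_j$. Tensor factors are matched by their index, so the order in which we write them is immaterial.

We view $T\in V_1\otimes\dots\otimes V_n$ as a linear form on $V_{[n]}^*$. The kernel of its flattening along $S$ is
$$\operatorname{Ann}_S(T)=\{z\in V_S^*:\ T(z\otimes h)=0\text{ for all }h\in V^*_{[n]\setminus S}\}.$$
A *contraction of $T$ to the modes $M$* is a tensor $T(\,\cdot\otimes\alpha_{[n]\setminus M})$, for any choice of covectors on the masked modes $[n]\setminus M$.

### 2.1 Background on Rank and Border Rank

We treat two cases together. In the *exact case*, $\mathbb F=R=K$. In the *border case*, $\mathbb F=K((\epsilon))$ and $R=K[[\epsilon]]$. A bar denotes reduction from $R$ to $K$, which is the identity in the exact case and sets $\epsilon=0$ in the border case.

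A *decomposition* of $T$ of length $k$ is an expression
$$\widetilde T=\sum_{a=1}^k w_a\,v_{a,1}\otimes\dots\otimes v_{a,n},\qquad w_a\in\mathbb F,\quad v_{a,j}\in\mathbb F\otimes V_j,\tag{2.1}$$
such that $\widetilde T$ has entries in $R$ and reduces to $T$. The least possible length is the *rank* of $T$ in the exact case and its *border rank* in the border case. Both are subadditive and are at least the rank of every flattening. Neither increases under contractions or under linear maps on the modes.

For algebraically closed $K$, this notion of border rank agrees with the one defined by Zariski closure. This is a consequence of the following standard fact (see Bürgisser et al., 1997, §20.6).

**Fact 2.1.** *Let $K$ be algebraically closed and let $f$ be a polynomial map between affine spaces. A point $y$ lies in the Zariski closure of the image of $f$ if and only if there is an $x$ with coordinates in $K((\epsilon))$ such that $f(x)$ has coordinates in $K[[\epsilon]]$ and reduces to $y$.*

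### 2.2 Decompositions as Codes

We multiply vectors in $\mathbb F^k$ coordinatewise and write $\mathbf 1$ for the all-ones vector. The decomposition (2.1) has *code maps*
$$\varphi_j(x)=\big(x(v_{a,j})\big)_{a\in[k]},\qquad \varphi\Big(\bigotimes_{j\in S}x_j\Big)=\prod_{j\in S}\varphi_j(x_j),$$
which we extend $R$-linearly to $R\otimes V_S^*$. Thus $\widetilde T(z)=\langle w,\varphi(z)\rangle$ for $z\in R\otimes V_{[n]}^*$. Relations among codes give relations satisfied by $T$:
$$z\in R\otimes V_S^*,\quad\varphi(z)=0\qquad\Longrightarrow\qquad \bar z\in\operatorname{Ann}_S(T).\tag{2.2}$$
Indeed, $\widetilde T(z\otimes h)=0$ for every $h$, and we may reduce this identity because $\widetilde T$ has entries in $R$.

Any decomposition can be *normalized* in two steps, with all scalars moved into the weights.

1. Delete the terms that have a zero factor. Rescale the others so that $v_{a,j}\in R\otimes V_j$ and $\bar v_{a,j}\neq0$.
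2. Since $K$ is infinite, there are $\alpha_j\in V_j^*$ with $\alpha_j(\bar v_{a,j})\ne0$ for all $a$. Divide $v_{a,j}$ by $\alpha_j(v_{a,j})$.

Afterwards $\varphi_j$ takes values in $R^k$, and $\varphi_j(\alpha_j)=\mathbf 1$. We then define the $R$-modules
$$L_S=\varphi(R\otimes V_S^*)\subseteq R^k,\qquad L_j=L_{\{j\}}.$$
They contain $\mathbf 1$ and increase with $S$. For disjoint sets we have $L_{S\cup S'}=L_SL_{S'}$, where a product of modules means the span of all products. Also $\langle w,L_{[n]}\rangle\subseteq R$.

**Definition 2.2** (Cores). A set $B\subseteq S$ is a *core* of $S$ if $L_B=L_S$. A set $B$ *absorbs* a mode $j\notin B$ if $L_jL_B=L_B$.

A core of $S$ absorbs every other mode of $S$. If $B$ absorbs $j$, then so does every superset of $B$ that avoids $j$.

### 2.3 Equivariant Tree Models

Here $K$ is algebraically closed. Let a finite group $G$ act on a set $\Omega$ of $k$ states, and let each $V_j$ be a $G$-module. We write $Y$ for the Zariski closure of the set of tensors
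$$\sum_{a\in\Omega}w_a\,v_{a,1}\otimes\dots\otimes v_{a,n},\qquad w\in K^\Omega,\quad g\,v_{a,j}=v_{ga,j}\ \text{ for all }g\in G.\tag{2.3}$$
The *star model* $X$ is defined in the same way with $w=\mathbf 1$. We use these letters for every list of modules. When $G$ is trivial, both varieties consist of the tensors of border rank at most $k$.

For a general tree, each vertex has a state in $\Omega$, and each edge has an $\Omega\times\Omega$ matrix commuting with $G$. Multiplying the matrix entries over the edges and summing over the states of the inner vertices gives a tensor with one mode per leaf. The Zariski closure of these tensors is the *equivariant tree model*.

**Theorem 2.3** (Draisma & Kuttler, 2009). *In characteristic zero, a tensor lies in the model of a tree if and only if, for every inner vertex, grouping the leaves according to the branches at that vertex gives a tensor in the star model $X$.*

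## 3 Main Results

We begin with the obstruction, which is a form of Sylvester's classical count for binary forms.

**Theorem 3.1** (Overfitting to Few Modes). *Let $K$ be algebraically closed and $n\ge2k$. There is a tensor in $(K^2)^{\otimes n}$ of border rank $k+1$ all of whose contractions to at most $2k-1$ modes have border rank at most $k$.*

**Proof Sketch.** Take the moments of a measure on $k+1$ points of a line. A contraction to $2k-1$ modes records only $2k$ moments, and $k$ weighted points have enough parameters to match them.

Our main result says that such overfitting is impossible once quadratically many modes are visible.

**Theorem 3.2** (Certifying Rank by Masking). *Let $K$ be an infinite field and put $p=(k+1)(2k-1)$. A tensor has border rank at most $k$ if and only if all of its contractions to at most $p$ modes have border rank at most $k$. The same holds with rank in place of border rank.*

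**Proof Sketch.** In a decomposition of length $r$, every set of modes has a core of size at most $r-1$. A minimal counterexample has an over-realized decomposition of length $2k$. We remove $k+1$ successive cores of this decomposition and mask a mode $i$ that is left over. Each of these cores absorbs $i$, so $i$ remains predictable after any $k$ modes are set aside.

The masked tensor has a decomposition of length $k$, unrelated to the first one, with its own core $B$. We predict mode $i$ from the modes outside $B$. The prediction preserves the module of codes, so the extended decomposition has a limit. The relations between $B$ and one further mode at a time then show that this limit is $T$.

**Remark 3.3.** Predicting from core modes can fail. Take weights $\epsilon^{-3}(1,-2,1)$ and first factors $e_0-\epsilon e_1,\ e_0,\ e_0+\epsilon e_1$, with all other factors equal to $e_0$. These three terms sum to zero, so they can be added to any decomposition without changing its fit. If a new mode copies the first one, they contribute the divergent term $2\epsilon^{-1}e_1\otimes e_1\otimes e_0\otimes\dots\otimes e_0$.

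Contractions are linear maps, so Theorem 3.2 reduces the search for equations to tensors of bounded size.

**Corollary 3.4.** *Let $K$ be algebraically closed. For all $n$ and all $V_1,\dots,V_n$, the tensors of border rank at most $k$ are the common zeros of polynomials of degree at most*
$$(2k^2+k)^{2k^4+k^3}.$$

We now add symmetry. The new difficulty is that the factors we predict for the masked mode must themselves be equivariant.

**Assumption 3.5.** The field $K$ is algebraically closed of characteristic zero, and $G$ is an arbitrary finite group acting on a set $\Omega$ of size $k$. We put
$$q=(k+1)\,(k^2|G|+1)\,(|G|+2)^{k^4}+1 .$$

**Theorem 3.6** (Masking with Symmetry). *Under Assumption 3.5, a tensor lies in $Y$ if and only if all of its contractions to at most $q$ modes lie in $Y$. Moreover, $X$ is the set of $G$-invariant tensors in $Y$.*

**Proof Sketch.** Allowing arbitrary weights makes $Y$ closed under all contractions, and averaging over $G$ recovers $X$. The obstruction to predicting one mode equivariantly from others is a collection of roots of unity, which takes boundedly many values. We choose many modes with the same value and predict one of them from a set of the others whose size is $1$ modulo $|G|$. The obstruction cancels, and the extension argument of Theorem 3.2 applies.

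**Corollary 3.7.** *Under Assumption 3.5, the equivariant model of every tree is the set of common zeros of polynomials of degree at most $(q+1)^{(q+1)k^2}$.*

This bound is independent of the tree, including the degrees of its vertices. Appendix A contains complete proofs of all the results in this section.

## 4 Conclusion

Low rank and low border rank can be certified on $O(k^2)$ modes at a time. This makes the finiteness theorems of Draisma and Kuttler explicit, and the same argument removes the Abelian hypothesis from the degree bound for tree models. In both cases, a decomposition fitted to the visible modes extends to a hidden mode provided that the prediction avoids its core.

Several questions remain. We do not know whether $p_0(k)$ is linear or quadratic, or lies in between, and we have not optimized $q$. Our method concerns zero sets, so it does not decide whether the *ideals* of these varieties are generated in bounded degree. A version of Theorem 3.2 that tolerates noise would also be useful for statistical applications.

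## A Full Proofs

### A.1 Proof of Theorem 3.1

Identify each $V_j^*$ with the space $K[t]_{\le1}$ of polynomials of degree at most one. Fix distinct $t_0,\dots,t_k\in K$ and put
$$T(x_1\otimes\dots\otimes x_n)=\sum_{a=0}^k\prod_{j=1}^n x_j(t_a).$$
This tensor has rank at most $k+1$. Its flattening along the first $k$ modes has the rank of the pairing $\sum_af(t_a)g(t_a)$ on $K[t]_{\le k}\times K[t]_{\le n-k}$. That rank is $k+1$, because $n-k\ge k$. Hence $T$ has border rank $k+1$.

A contraction to a set $M$ of $2k-1$ modes has the form $\bigotimes_{j\in M}x_j\mapsto\lambda(\prod_{j\in M}x_j)$, where $\lambda$ is a linear form on $K[t]_{\le2k-1}$. It suffices to show that the forms $f\mapsto\sum_{a=1}^kw_af(s_a)$ are dense among all such $\lambda$.

At a point with distinct $s_a$ and nonzero $w_a$, the image of the differential of this parametrization is spanned by the forms $f\mapsto f(s_a)$ and $f\mapsto f'(s_a)$. These span the dual space, since a polynomial of degree at most $2k-1$ with $k$ double roots is zero. The parametrization is therefore dominant. Contractions to fewer modes are contractions of those just considered. ∎

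### A.2 Proof of Theorem 3.2

The argument is the same in the exact and border cases. It uses Lemma A.6, which says that in a normalized decomposition of length $r\ge1$, every set of modes has a core of size at most $r-1$.

For a mode $i$ and a covector $\alpha\in V_i^*$, let $T^-=T(\,\cdot\otimes\alpha)$. We call the mask $(i,\alpha)$ *faithful* if
$$\operatorname{Ann}_D(T^-)=\operatorname{Ann}_D(T)\qquad\text{for all }D\subseteq[n]\setminus\{i\}\text{ with }|D|\le k.\tag{A.1}$$
By duality, (A.1) is equivalent to the following statement. For every such $D$ and every $h\in V^*_{[n]\setminus D}$, there is an $h'\in V^*_{[n]\setminus(D\cup\{i\})}$ with
$$T(f\otimes h)=T^-(f\otimes h')\qquad\text{for all }f\in V_D^*.\tag{A.2}$$
Taking $D=\emptyset$ shows that if $T\neq0$ and the mask is faithful, then $T^-\neq0$.

**Lemma A.1** (Choosing the mask). *Consider a normalized decomposition of $T$, of any length, with normalizing covectors $\alpha_j$. If $k+1$ pairwise disjoint sets each absorb the mode $i$, then $(i,\alpha_i)$ is faithful.*

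*Proof.* Let $D$ be as in (A.1), and put $S=[n]\setminus(D\cup\{i\})$. One of the $k+1$ sets avoids $D$ and so lies in $S$. Hence $L_{S\cup\{i\}}=L_S$. For $h\in V^*_{S\cup\{i\}}$, there is therefore a $z\in R\otimes V_S^*$ with
$$\varphi(h)=\varphi(z)=\varphi(z\otimes\alpha_i).$$
By (2.2), $h-\bar z\otimes\alpha_i$ annihilates $T$. This is (A.2) with $h'=\bar z$. ∎

**Lemma A.2** (Predicting the masked mode). *Let $(i,\alpha)$ be a faithful mask for $T\ne0$. Consider a normalized decomposition of $T^-$ of length at most $k$, with weights $w$, code maps $\psi$ and normalizing covectors $\beta_j$. Let $B$ be a core of $[n]\setminus\{i\}$ for this decomposition with $|B|\le k-1$, and put $C=[n]\setminus(B\cup\{i\})$.*

1. *There is a linear map $P:V_i^*\to V_C^*$ such that*
$$T(f\otimes\beta_C\otimes x)=T^-(f\otimes Px)\qquad\text{for all }f\in V_B^*,\ x\in V_i^*.\tag{A.3}$$
2. *For every such $P$, adjoining the code map $\psi_i=\psi\circ P$ gives a decomposition of $T$ of the same length.*

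*Proof.* For the first part, apply (A.2) with $D=B$ and $h=\beta_C\otimes x$, letting $x$ run over a basis of $V_i^*$.

For the second part, write $N_S=\psi(R\otimes V_S^*)$ for $S\subseteq[n]\setminus\{i\}$. Since $B$ is a core,
$$N_BN_C=N_{B\cup C}=N_B,\qquad\langle w,N_B\rangle\subseteq R.\tag{A.4}$$
For $h\in V^*_{B\cup C}$ and $x\in V_i^*$, we have $\psi(h)\in N_B$ and $\psi(Px)\in N_C$. By (A.4),
$$\widetilde T'(h\otimes x):=\langle w,\psi(h)\psi(Px)\rangle\in R.$$
So the extended expression is a decomposition of some tensor $T'$. It remains to show that $\Delta=T-T'$ is zero.

Since $\psi(\beta_C)=\mathbf 1$, we have $T'(f\otimes\beta_C\otimes x)=T^-(f\otimes Px)$. Together with (A.3), this gives
$$\Delta(f\otimes\beta_C\otimes x)=0\qquad\text{for all }f\in V_B^*,\ x\in V_i^*.\tag{A.5}$$

Now fix $j\in C$, $f\in V_B^*$ and $y\in V_j^*$. Since $N_{B\cup\{j\}}=N_B$, there is an $f_1\in R\otimes V_B^*$ with $\psi(f\otimes y)=\psi(f_1)$. The element
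$$z=f\otimes y-f_1\otimes\beta_j$$
then satisfies $\psi(z)=0$. By (2.2), $\bar z$ annihilates both $T^-$ and $T'$. Because $|B\cup\{j\}|\le k$, faithfulness implies that it also annihilates $T$. Thus replacing $f\otimes y$ by $\bar f_1\otimes\beta_j$ does not change the value of $\Delta$, whatever stands in the other modes.

Start from any $f\otimes\bigotimes_{j\in C}y_j\otimes x$ and make this replacement for each $j\in C$ in turn. We arrive at an argument of the form in (A.5). The starting arguments span $V_{[n]}^*$, so $\Delta=0$. ∎

*Proof of Theorem 3.2.* Call a tensor *short* if it has a decomposition of length at most $k$. Contractions of short tensors are short. We prove the converse by induction on $n$, the case $n\le p$ being trivial.

Let $n>p$. By induction, every contraction of $T$ along a single mode is short. Suppose that $T$ is not short. Choose a subspace $U\subseteq V_1^*$ of least dimension such that restricting the first argument of $T$ to $U$ gives a tensor that is not short, and replace $T$ by this restriction. Its contractions along a single mode are still short.

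Write $U=U'\oplus Kx$. The restriction to $U'$ is short by minimality, and the contraction along $x$ is short as well. Hence $T$ has a decomposition of length at most $2k$, which we normalize.

Using Lemma A.6, choose successively, for $t=1,\dots,k+1$, a core $B_t$ of $[n]\setminus(B_1\cup\dots\cup B_{t-1})$ with $|B_t|\le2k-1$. Since $n>(k+1)(2k-1)$, some mode $i$ lies in none of these sets. Each $B_t$ absorbs $i$, so $(i,\alpha_i)$ is faithful by Lemma A.1. The contraction along $\alpha_i$ is short, so Lemmas A.6 and A.2 show that $T$ is short. This is a contradiction. ∎

### A.3 Proof of Theorem 3.6

We work under Assumption 3.5, in the border case.

Averaging a tensor of the form (2.3) over $G$ replaces $w$ by its average. Invariant weights can be moved into the first factor without harming equivariance. So averaging maps $Y$ into $X$. Since $X$ consists of invariant tensors and is contained in $Y$, it is exactly the invariant part of $Y$.

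A contraction of (2.3) changes only the weights, so $Y$ is closed under contractions. For the converse we again use induction on $n$. We may assume that $n>q$, that $T\ne0$, and that every contraction of $T$ along a single mode lies in $Y$.

Call a decomposition *equivariant in mode $j$* if it is indexed by a $G$-set and satisfies $g\,v_{a,j}=v_{ga,j}$. Equivalently, its $j$-th code map commutes with $G$. By Fact 2.1, a tensor lies in $Y$ exactly when it has a decomposition, indexed by a $G$-stable subset of $\Omega$, that is equivariant in every mode. The first normalization step preserves equivariance: it deletes whole orbits, and it can use the same power of $\epsilon$ throughout an orbit.

**Step 1: an over-realized decomposition.** Since $q\ge p$, Theorem 3.2 shows that $T$ has border rank at most $k$. Its flattening along mode $n$ therefore has rank at most $k$. So we can write $T=\sum_l T_l\otimes e_l$ with at most $k$ terms, where each $T_l$ is a contraction along mode $n$ and hence lies in $Y$. Joining decompositions of the $T_l$ gives a decomposition of $T$ that is indexed by a $G$-set $\Omega'$ of size at most $k^2$ and is equivariant in the modes $j<n$.

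Let $v_{a,j}$ and $\varphi^\circ$ denote its factors and code maps after the first normalization step. Put
$$u_j=\varphi_j^\circ(\alpha_j),\qquad u_S=\prod_{j\in S}u_j.$$
These are units of $R^{\Omega'}$, and the normalized code maps are $\varphi_j=\varphi_j^\circ/u_j$. For $S\subseteq[n-1]$, the module $u_SL_S=\varphi^\circ(R\otimes V_S^*)$ is $G$-stable.

**Step 2: choosing the mask.** The *type* of a mode $j<n$ records, for each pair $a,b\in\Omega'$, whether $\bar v_{a,j}$ and $\bar v_{b,j}$ are parallel. If they are parallel and $a,b$ lie in one orbit, it also records their ratio. That ratio is an eigenvalue of an element of $G$, so it is a $|G|$-th root of unity. Hence there are at most $(|G|+2)^{k^4}$ types.

Put $s=k^2|G|+1$. By the choice of $q$, there is a set $I\subseteq[n-1]$ of $(k+1)s+1$ modes of the same type. For $t=1,\dots,k+1$, choose a core $B_t$ of $I\setminus(B_1\cup\dots\cup B_{t-1})$ of size at most $k^2-1$. Use the other modes of $I$ to enlarge the $B_t$ to disjoint sets $J_t$ of size exactly $s$. One mode $i\in I$ is left over.

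By construction, $J_t$ absorbs $i$, and it absorbs every mode of $J_{t'}$ for $t'>t$. By Lemma A.1, the mask $(i,\alpha_i)$ is faithful.

**Step 3: an equivariant predictor.** Let $J$ be any of the sets $J_t$, and put $\rho=u_J/u_i$. We claim that $\rho L_J$ contains a $G$-invariant unit $c$ of $R^{\Omega'}$.

Since $L_iL_J=L_J$ and $\mathbf 1\in L_i$, we have
$$\rho L_J=\{z\in R^{\Omega'}:\ z\,u_iL_i\subseteq u_JL_J\}.\tag{A.6}$$
In particular, $\rho L_J$ is $G$-stable.

The common type partitions $\Omega'$ into classes of indices with parallel factors, and $G$ permutes these classes. Let $\mathcal A\subseteq K^{\Omega'}$ be the algebra of functions that are constant on each class. For $j\in I$, the reduction $\bar L_j\subseteq K^{\Omega'}$ consists of the functions $a\mapsto x(\bar v_{a,j})/\alpha_j(\bar v_{a,j})$ with $x\in V_j^*$. It lies in $\mathcal A$, contains $\mathbf 1$ and separates the classes, so it generates $\mathcal A$ as an algebra.

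It follows that multiplication by $\bar L_j$ strictly enlarges every proper subspace of $\mathcal A$ that contains $\mathbf 1$. Since $|J|\ge\dim\mathcal A$, we obtain $\bar L_J=\mathcal A$. The reduction of $\rho L_J$ is thus the $G$-stable space $\bar\rho\mathcal A$.

Suppose that $g$ maps a class $\Gamma$ to itself, and let $a\in\Gamma$. There is a single $|G|$-th root of unity $\zeta$ such that $\bar u_j(ga)=\zeta\,\bar u_j(a)$ for all $j\in I$. Therefore
$$\bar\rho(ga)=\zeta^{\,s-1}\bar\rho(a)=\bar\rho(a).$$
So $\bar\rho\,\mathbf 1_\Gamma$ is fixed by the stabilizer of $\Gamma$, and its distinct translates have disjoint supports. Sum these translates, and then sum over one class from each orbit of classes. The result is an invariant, nowhere vanishing element of $\bar\rho\mathcal A$. Lifting it to $\rho L_J$ and averaging over $G$ gives the unit $c$.

By (A.6), there is a $K$-linear map $\widetilde Q:V_i^*\to R\otimes V_J^*$ with $\varphi^\circ(\widetilde Qx)=c\,\varphi_i^\circ(x)$. This identity survives averaging $\widetilde Q$ over $G$, so we may take $\widetilde Q$ to be equivariant. Its reduction $Q:V_i^*\to V_J^*$ is then equivariant too. In normalized form, the identity reads
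$$\varphi(\widetilde Qx)=\theta\,\varphi_i(x),\qquad\text{where }\theta=c/\rho\in L_J\text{ is a unit of }R^{\Omega'}.\tag{A.7}$$

**Step 4: extending the decomposition.** The masked tensor $T^-$ lies in $Y$. Take an equivariant decomposition of it, with code maps $\psi^\circ$ after the first normalization step and $\psi$ after the second. Define $\beta_j$, $B$ and $C$ as in Lemma A.2.

Since $|B|\le k-1$, there are $t<t'$ such that both $J'=J_t$ and $J=J_{t'}$ lie in $C$. Apply Step 3 to $J$. By Step 2, $L_JL_{J'}=L_{J'}$. The unit $\theta$ is a root of $\prod_a(\tau-\theta_a)\in R[\tau]$, whose constant term is invertible. So $\theta^{-1}$ is a polynomial in $\theta$ over $R$, and multiplication by it also preserves $L_{J'}$. Hence there is an $\eta\in R\otimes V_{J'}^*$ with
$$\varphi(\eta)=\theta^{-1}\varphi(\beta_J)\varphi(\beta_{J'}).$$
Combining this with (A.7) gives
$$\varphi(\alpha_i\otimes\widetilde Qx\otimes\eta)=\varphi(x\otimes\beta_J\otimes\beta_{J'}).$$
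By (2.2), the map $Px=Qx\otimes\bar\eta\otimes\beta_{C\setminus(J\cup J')}$ satisfies (A.3). Lemma A.2 now gives a decomposition of $T$ with code maps
$$\psi_j=\frac{\psi^\circ_j}{\psi^\circ_j(\beta_j)}\quad(j\ne i),\qquad\psi_i=\frac{\psi(\bar\eta)}{\psi^\circ(\beta_J)}\cdot(\psi^\circ\circ Q).$$
Each of these is an equivariant map multiplied by a fixed vector. Moving the fixed vectors into the weights makes the decomposition equivariant in every mode. Thus $T\in Y$. ∎

### A.4 Proofs of Corollaries 3.4 and 3.7

We need two standard facts about varieties over an algebraically closed field. The first follows from Bézout's inequality. For both, see Heintz (1983) and Bürgisser et al. (1997, Chapter 8).

**Fact A.3.** *The closure of the image of a polynomial map in $N$ variables, with components of degree at most $e\ge1$, is irreducible and has degree at most $e^N$.*

**Fact A.4.** *An irreducible affine variety of degree $d$ is the set of common zeros of polynomials of degree at most $d$.*

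**Lemma A.5.** *Let $K$ be algebraically closed, and suppose that $G$ is trivial or that $K$ has characteristic zero. For tensors with at most $m$ modes, $Y$ is the set of common zeros of polynomials of degree at most $(m+1)^{(m+1)k^2}$.*

*Proof.* If every $V_j$ equals $K^\Omega$, then (2.3) is a polynomial map of degree at most $m+1$ in at most $k+mk^2$ variables. The claim follows from Facts A.3 and A.4.

For general modules, let $U_j\subseteq V_j$ be the $G$-submodule generated by all contractions of $T$ to the mode $j$. Let $\pi$ run over the isotypic projections of $G$. We claim that $T\in Y$ if and only if both of the following hold:

1. $\dim\pi U_j\le\dim\pi K^\Omega$ for all $j$ and $\pi$.
2. $(\bigotimes_jA_j)T\in Y$ for all equivariant maps $A_j:V_j\to K^\Omega$.

The space $\pi U_j$ is the column space of a matrix whose entries are linear in $T$. So the first condition is the vanishing of minors of size at most $k+1$. It holds for the tensors (2.3), where $U_j$ lies in a quotient of $K^\Omega$, and hence it holds on $Y$. The second condition holds on $Y$ because equivariant maps preserve the form (2.3). By the first paragraph, it is given by polynomials of the required degree.

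Conversely, the first condition and complete reducibility give equivariant maps $A_j:V_j\to K^\Omega$ and $A_j':K^\Omega\to V_j$ such that $A_j'A_j$ is the identity on $U_j$. Then $T=(\bigotimes_jA_j')(\bigotimes_jA_j)T$, which lies in $Y$ by the second condition. ∎

For Corollary 3.4, take $G$ trivial and $m=p$, so that $m+1=2k^2+k$. Compose the polynomials of Lemma A.5 with all contractions to at most $p$ modes. This does not increase their degree, and by Theorem 3.2 their common zeros are the tensors of border rank at most $k$.

For Corollary 3.7, do the same with $m=q$ and add the linear equations for $G$-invariance. By Theorem 3.6, these polynomials define the star model $X$, for any number of modes and any modules. Theorem 2.3 then gives equations of the same degree for every tree. ∎

### A.5 Auxiliary Lemma

**Lemma A.6** (Small cores). *In a normalized decomposition of length $r\ge1$, every set $S$ of modes has a core of size at most $r-1$.*

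*Proof.* Give $\mathbb F$ the $\epsilon$-adic absolute value in the border case and the trivial absolute value in the exact case. In both cases $R=\{c:|c|\le1\}$. The norm $\|z\|=\max_a|z_a|$ on $\mathbb F^r$ is ultrametric and satisfies $\|zz'\|\le\|z\|\,\|z'\|$. The distance to a subspace is an ultrametric seminorm. Hence its maximum over a finitely generated $R$-module is attained at one of the generators.

Put $\Lambda=L_S$. We construct vectors $z_0,z_1,\dots\in\Lambda$ and sets $B_0\subseteq B_1\subseteq\dots\subseteq S$. Write $H_t$ for the $\mathbb F$-span of $z_0,\dots,z_{t-1}$, and put $\delta_t=\max_{\lambda\in\Lambda}\operatorname{dist}(\lambda,H_t)$. We maintain
$$\operatorname{dist}(z_t,H_t)=\delta_t>0,\qquad z_t\in L_{B_t},\qquad|B_t|\le t.$$
We start with $z_0=\mathbf 1$ and $B_0=\emptyset$, so that $\delta_0=1$. The numbers $\delta_t$ are non-increasing.

Suppose that $z_0,\dots,z_t$ have been chosen. We first show that
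$$\lambda\in\Lambda,\quad\Big\|\lambda-\sum_{l\le t}c_lz_l\Big\|\le\delta_t\qquad\Longrightarrow\qquad c_0,\dots,c_t\in R.\tag{A.8}$$
Indeed,
$$|c_t|\,\delta_t=\operatorname{dist}\Big(\sum_{l\le t}c_lz_l,\ H_t\Big)\le\max\{\operatorname{dist}(\lambda,H_t),\ \delta_t\}=\delta_t,$$
so $c_t\in R$. Now replace $\lambda$ by $\lambda-c_tz_t\in\Lambda$, use $\delta_t\le\delta_{t-1}$, and repeat.

If $\Lambda\subseteq H_{t+1}$, then (A.8) gives $\Lambda\subseteq\sum_{l\le t}Rz_l\subseteq L_{B_t}$. In that case $B_t$ is a core, and we stop.

Otherwise $\delta_{t+1}>0$, since subspaces of $\mathbb F^r$ are closed. Choose an inclusion-minimal set $S'$, with $B_t\subseteq S'\subseteq S$, such that $L_{S'}$ contains a vector at distance $\delta_{t+1}$ from $H_{t+1}$. If $S'=B_t$, take this vector as $z_{t+1}$ and put $B_{t+1}=B_t$.

If $S'\ne B_t$, pick $j\in S'\setminus B_t$. The distance $\delta_{t+1}$ is attained by a product $y\lambda$ with $y\in L_j$ and $\lambda\in L_{S'\setminus\{j\}}$. By the minimality of $S'$, we can write
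$$\lambda=h+e,\qquad h\in H_{t+1},\qquad\|e\|<\delta_{t+1}\le\delta_t.$$
By (A.8), $h\in L_{B_t}$. Since $\|y\|\le1$, we have $\|ye\|<\delta_{t+1}$, so $yh$ is also at distance $\delta_{t+1}$ from $H_{t+1}$. Take $z_{t+1}=yh$ and $B_{t+1}=B_t\cup\{j\}$.

The vectors $z_t$ are linearly independent in $\mathbb F^r$. The construction therefore stops at some $t\le r-1$, with a core of size at most $r-1$. ∎
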